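# A Deconvolved Stein Discrepancy for Learning Energy-based Models under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an energy-based model with a polynomial energy of fixed even degree at least four can be learned in polynomial time when every observation carries Gaussian noise of unknown covariance. Our algorithm recovers the energy and the full noise covariance at the rate $n^{-1/2}$, throughout the interior of the natural parameter space. It requires no independence, sparsity, log-concavity or small-noise assumption, and it extends to factor analysis with an energy-based prior. The proof shows that a non-convex Stein discrepancy dominates the squared parameter error, with a sum-of-squares certificate whose degree does not depend on the dimension.

## 1. Introduction

Training data often come from noisy measurements, and the noise is rarely calibrated. A basic version of this problem is to learn from i.i.d. copies of
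$$X=Z+G,\qquad Z\sim p_U\propto e^{-U},\qquad G\sim\mathcal N(0,\Sigma),\tag{1}$$
where $Z$ and $G$ are independent, $U$ is a polynomial of even degree $m\ge4$ in $d$ variables, and both $U$ and $\Sigma$ are unknown. Without noise, score matching estimates $U$ by solving a linear system (Hyvärinen, 2005). With noise, the score of $X$ is a ratio of high dimensional integrals. Likelihood methods need partition functions or samples from the model, and both tasks are NP-hard (Pabbaraju et al., 2023). To our knowledge, it has remained open whether (1) can be learned in polynomial time.

We answer this question positively. Suppose that $\Sigma$ and the coefficients of $U$ have norm at most $B$, and that the degree-$m$ part of $U$ is at least $1/B$ on the unit sphere. We recover $U$ and $\Sigma$ to accuracy $\varepsilon$ with
$$(2dB)^{m^{O(1)}}/\varepsilon^2$$
samples and time. Every energy in the interior of the natural parameter space satisfies these conditions for some $B$. The same guarantee holds when the signal lies in an unknown affine subspace of unknown dimension.

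**Main Idea.** Given a guess $S$ for $\Sigma$, we can remove Gaussian noise of covariance $S$ from the moments of $X$. We then measure how far the result is from satisfying Stein's identity for a candidate energy $V$. This gives a discrepancy $\mathbb D(S,V)$ that involves no partition function. It is a non-convex polynomial in its arguments, and our main result is that
$$\|S-\Sigma\|^2+\|V-U\|^2\le (2dB)^{m^{O(1)}}\,\mathbb D(S,V)\tag{2}$$
on a ball, with a sum-of-squares proof of degree $2m^2$. One semidefinite program therefore finds both parameters.

The difficulty is that $\Delta=S-\Sigma$ can be indefinite, so the matrix $I-\nabla^2U(x)\Delta$, which governs the deconvolution, can be singular. We show that $\mathbb D$ controls an identity between polynomials in $x$, and evaluate that identity at *complex* points where the leading part of $\nabla^2U$ is $i$ times a positive definite matrix. At such points no real symmetric $\Delta$ can produce a cancellation.

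**Related Work.** For noiseless data, Pabbaraju et al. (2023) proved a polynomial bound on the asymptotic sample complexity of score matching when the leading form is $\sum_jx_j^m$. Smedira et al. (2026) gave finite-sample bounds for structure learning. When $\Sigma$ is known, polynomial estimating equations can be corrected for the noise (Stefanski, 1989), and we use this correction.

For unknown noise, the closest efficient algorithms are those for noisy independent component analysis (Arora et al., 2012; Goyal et al., 2014). They allow general marginals but need independent sources. Lindsay (1989) and Wu & Yang (2020) estimate an unknown variance when the signal has finitely many atoms. In nonparametric classes the rates are logarithmic (Matias, 2002; Butucea & Matias, 2005; Gassiat et al., 2022). Latent energy-based models are usually trained with Langevin dynamics (Pang et al., 2020; Marks et al., 2025), whereas our class contains models that are NP-hard to sample.

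Our objective applies the kernelized Stein discrepancy of Liu et al. (2016) and Chwialkowski et al. (2016) to corrected moments. Minimizing such discrepancies on clean data was studied by Barp et al. (2019). The conversion of a sum-of-squares identifiability proof into an estimator is standard (Lasserre, 2001; Barak et al., 2015; Hopkins & Li, 2018). Our contribution is the certificate for (2).

**Outline.** Section 2 collects facts on sums of squares and polynomial energies. Section 3 defines the discrepancy and proves (2), and Section 4 derives the estimators. Section 5 relates them to Tweedie's formula and to regression with noisy covariates, and Section 6 concludes. Longer proofs are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix, or the Euclidean norm of the monomial coefficients of a scalar or vector polynomial in $x$. The homogeneous part of $U$ of degree $j$ is $U_j$. We fix $B\ge2$ and put
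$$\ell=(m-1)^2,\qquad D=m(m-1).$$
The letter $C$ denotes a quantity of the form $(2dB)^{m^c}$, where $c$ is an absolute constant that may change between occurrences. All polynomials have degree $m^{O(1)}$ and at most $C$ variables. Their norms thus grow by at most a factor $C$ under differentiation, multiplication by a polynomial of norm at most $C$, and affine substitutions with entries at most $C$. Running times count arithmetic operations, with the singular value decomposition as a polynomial-time primitive.

## 2. Backgrounds

### 2.1. Sums of Squares and Pseudo-expectations

**Lemma 2.1.** *Consider an axis-parallel cube whose center has norm at most $C$ and whose side lies in $[1/C,C]$. For every polynomial $f$ with complex coefficients, the mean of $|f|^2$ over the cube is within a factor $C$ of $\|f\|^2$.*

*Proof.* An affine substitution reduces to $[-1,1]^d$, where the upper bound is immediate. For the lower bound, expand $f$ in orthonormal products of Legendre polynomials. At most $C$ of them occur, and each has norm at most $C$. ∎

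**Definition 2.2.** Let $\theta$ be a vector of at most $C$ real variables. For polynomials $P,P'$ in $\theta$, write $P\le_{\rm sos}P'$ if
$$P'-P=\sigma_0+(4B^2-|\theta|^2)\sigma_1,$$
where $\sigma_0$ and $\sigma_1$ are sums of squares of real polynomials of degree at most $m^2$ and $m^2-1$, respectively. A **pseudo-expectation** is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2m^2$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P\ge0$ whenever $0\le_{\rm sos}P$.

Within the degree limit, these inequalities can be added, chained, and multiplied by sums of squares. We use two more rules.

* **(R1)** An inequality between real quadratic forms that holds for all vectors becomes an inequality $\le_{\rm sos}$ when polynomials in $\theta$ are substituted for the variables.
* **(R2)** Call a matrix $M(\theta)$ *tame* if it has at most $C$ entries, each a polynomial with coefficients of size at most $C$. Then $|M(\theta)h(\theta)|^2\le_{\rm sos}C|h(\theta)|^2$ for every polynomial vector $h$ with $\deg M+\deg h\le m^2$.

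Rule (R1) holds because a nonnegative quadratic form is a sum of squares. For (R2), Cauchy–Schwarz and (R1) reduce the claim to multiplication by a monomial. We then iterate
$$(4B^2-\theta_j^2)g^2=(4B^2-|\theta|^2)g^2+\sum_{l\ne j}\theta_l^2g^2.$$

**Lemma 2.3.** *Let $P$ have degree at most $2m^2$ and coefficients of size at most $C$, and let $\delta\in(0,1/2)$. A pseudo-expectation minimizing $\tilde{\mathbb E}P$ to within $\delta^2$ can be found in time $C\operatorname{polylog}(1/\delta)$.*

*Proof.* The feasible set is defined by two semidefinite constraints on the numbers $\tilde{\mathbb E}\theta^\alpha$. These numbers are bounded by $C$, by (R2) and Cauchy–Schwarz. For the uniform law on a cube of side $1/C$ inside $\{|\theta|\le B\}$, both matrices have smallest eigenvalue at least $1/C$, by Lemma 2.1. The feasible set thus contains a ball of radius $1/C$, and the ellipsoid method applies (Grötschel et al., 1988). ∎

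### 2.2. Polynomial Energies and Stein's Identity

**Definition 2.4.** The class $\mathcal E(d,m,B)$ consists of the real polynomials $U$ of degree $m$ on $\mathbb R^d$ such that
$$U(0)=0,\qquad \|U\|\le B,\qquad U_m(x)\ge |x|^m/B\quad\text{for all }x.$$

*Remark.* If $U_m$ is positive definite, then $e^{-U}$ is integrable, and remains so under small perturbations of $U$. Otherwise, subtracting any positive multiple of $|x|^m$ from $U$ destroys integrability. Hence $\bigcup_B\mathcal E(d,m,B)$ is exactly the interior of the natural parameter space. The NP-hard instances of Pabbaraju et al. (2023) belong to $\mathcal E(d,8,\operatorname{poly}(d))$.

The **Stein operator** of an energy $V$ is $\mathcal A_Vf=\nabla f-f\nabla V$. For $Z\sim p_U$ and any polynomial $f$, integration by parts gives Stein's identity
$$\mathbb E[\mathcal A_Uf(Z)]=0.\tag{3}$$

**Lemma 2.5.** *Let $U\in\mathcal E(d,m,B)$ and $Z\sim p_U$.*

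1. *$\mathbb E|Z|^s\le C$ for $0\le s\le2m^3$.*
2. *$\|g\|^2\le C\,\mathbb E[g(Z)^2]$ for every real polynomial $g$ of degree at most $\ell$.*
3. *There is a cube $\mathcal Q$ of side $1/C$, centered at a unit vector $u$, on which $\nabla^2U_m\succeq I/B$.*

*Proof.* See the Appendix. Pabbaraju et al. (2023) prove a bound like the second one for their family. ∎

## 3. Deconvolved Stein Discrepancy

In this section $X$ follows (1), with $U\in\mathcal E(d,m,B)$ and $\|\Sigma\|\le B$. The covariance $\Sigma$ may be singular.

For a symmetric matrix $S$, let $T_S=\exp(\frac12\sum_{j,l}S_{jl}\partial_j\partial_l)$. On a polynomial this series terminates. We have $T_ST_{S'}=T_{S+S'}$ and $\mathbb Ef(z+G)=T_\Sigma f(z)$, so $T_{-\Sigma}$ undoes the noise.

A candidate $\theta=(S,V)$ consists of any symmetric $S$ and any polynomial $V$ of degree at most $m$ with $V(0)=0$. Its coordinates are the upper triangular entries of $S$ and the coefficients of $V$. We write
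$$\theta^*=(\Sigma,U),\qquad\Delta=S-\Sigma,\qquad W=V-U.$$

**Definition 3.1.** The **deconvolved Stein discrepancy** (DSD) is
$$\mathbb D(\theta)=\sum_{|\alpha|\le\ell}|\psi_\theta(x^\alpha)|^2,\qquad \psi_\theta(f)=\mathbb E\big[(T_{-S}\mathcal A_Vf)(X)\big].\tag{4}$$

For $S=0$, this is the kernelized Stein discrepancy of Liu et al. (2016) with kernel $\sum_{|\alpha|\le\ell}x^\alpha x'^\alpha$. Each $\psi_\theta(x^\alpha)$ is a polynomial in $\theta$ of degree at most $D/2+1$. Its coefficients are linear in the moments of $X$ of order at most $D$. By (3), $\psi_{\theta^*}=0$.

Without noise, $\mathbb E[\mathcal A_Vg]=\mathbb E[g(\nabla U-\nabla V)]$ is a weighted score difference (Ley & Swan, 2013). To extend this formula, define operators on polynomials by
$$L_jg=x_jg+\big(\Delta(\nabla g-g\nabla U)\big)_j .$$
They are conjugate to the operators $x_j+(\Delta\nabla)_j$, which commute because $\Delta$ is symmetric. We can therefore set
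$$\Psi f=f(L_1,\dots,L_d)\,1,\qquad r=\nabla U-\Psi\nabla V,\tag{5}$$
with $\Psi$ acting entrywise on vectors. Each $L_j$ raises the degree in $x$ by at most $m-1$. Thus $r$ has degree at most $\ell$ in $x$ and at most $m$ in $\theta$. These objects depend on the unknown $\theta^*$ and are used only in the analysis.

**Proposition 3.2.** *For every polynomial $g$, we have $\psi_\theta(T_\Delta g)=\mathbb E[g(Z)r(Z)]$. Consequently,*
$$\|r\|^2\le_{\rm sos}C\,\mathbb D(\theta).$$

*Proof.* Let $L_j^*=x_j-(\Delta\nabla)_j$. By (3), $L_j^*$ is the adjoint of $L_j$ on polynomials in $L^2(p_U)$. We also have $T_{-\Delta}x_jT_\Delta=L_j^*$. Since $\psi_\theta(f)=\mathbb E[(T_{-\Delta}\mathcal A_Vf)(Z)]$,
$$\psi_\theta(T_\Delta g)=\mathbb E\big[\nabla g-(\nabla V)(L^*)g\big]=\mathbb E\big[g\,(\nabla U-\Psi\nabla V)\big].$$
Now take $g=x^\alpha$ for $|\alpha|\le\ell$. The coefficients of $T_\Delta x^\alpha$ form a tame matrix of degree at most $\ell/2$. By Lemma 2.5, the matrix $(\mathbb EZ^{\alpha+\beta})_{|\alpha|,|\beta|\le \ell}$ has an inverse of norm at most $C$. The coefficients of $r$ are therefore a tame matrix times the vector of all $\psi_\theta(x^\beta)$. Apply (R2), noting that $\ell/2+D/2+1\le m^2$. ∎

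It remains to show that $r$ controls $\Delta$ and $W$. The first tool is a chain rule for $\Psi$.

**Lemma 3.3.** *Let $\kappa_x(t)=t\cdot x+\frac12t^\top\Delta t-U(x+\Delta t)+U(x)$. For every polynomial $f$,*
$$\Psi f(x)=f(\nabla_t)\,e^{\kappa_x(t)}\big|_{t=0},\tag{6}$$
*and*
$$\nabla\Psi f=(I-\nabla^2U\,\Delta)\Psi\nabla f-\sum_{b=2}^{m-1}\frac1{b!}\sum_{j_1,\dots,j_b}(\nabla\partial_{j_1}\cdots\partial_{j_b}U)\;\Psi\big((\Delta\nabla)_{j_1}\cdots(\Delta\nabla)_{j_b}f\big).\tag{7}$$

*Proof.* Direct differentiation gives $\partial_{t_j}e^{\kappa}=L_je^{\kappa}$. Together with $\kappa_x(0)=0$, this proves (6). Next,
$$\nabla_xe^\kappa=\big(t-\nabla U(x+\Delta t)+\nabla U(x)\big)e^\kappa.$$
Expand $\nabla U(x+\Delta t)$ in powers of $t$ and apply $f(\nabla_t)$ at $t=0$. Since $f(\nabla_t)(t^\beta e^\kappa)|_{t=0}=\Psi\partial^\beta f$, we obtain (7). ∎

The second tool rules out cancellation in the first term of (7). It is a certified form of a classical fact: the graph of a symmetric matrix with definite imaginary part is transverse to every real Lagrangian subspace (see, e.g., Folland, 1989).

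**Lemma 3.4.** *Let $v$ be a real polynomial vector field of degree at most $\ell$ in $x$ and at most $m$ in $\theta$. Let $w=\lambda\Delta v$ with $\lambda\in\mathbb R$. Then*
$$\|v\|^2+\|w\|^2\le_{\rm sos}C\,\|v-\nabla^2U_m\,w\|^2,$$
*where $C$ does not depend on $\lambda$ or $v$.*

*Proof.* Put $e=v-\nabla^2U_m\,w$, and choose $\omega\in\mathbb C$ with $\omega^{m-2}=i$. Fix $z\in\mathcal Q$ and write $A=\nabla^2U_m(z)$ and $a=1/B$, so that $A\succeq aI$.

At the point $\omega z$, homogeneity gives $e=v-iAw$. The number $w^*v=\lambda v^*\Delta v$ is real, so $\operatorname{Im}(w^*e)=-w^*Aw$. Hence, at this point,
$$|e|^2-a^2|w|^2=|e+iaw|^2+2a\,w^*(A-aI)w.$$
The right side is a sum of squares of real polynomials in $\theta$. So is its average over $z\in\mathcal Q$, as one sees by averaging Gram matrices.

The substitution $x\mapsto\omega x$ preserves coefficient norms. Lemma 2.1 and (R1) therefore give $\|w\|^2\le_{\rm sos}C\|e\|^2$. The bound on $v=e+\nabla^2U_m\,w$ follows by (R1). ∎

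These tools yield a global bound on $\Delta$, which we complement with a local one.

**Lemma 3.5.** *There is $R_0\le C$ such that, for all $R\ge R_0$,*
$$\|\Delta\|^2\le_{\rm sos}CR^{-2}+CR^{2\ell}\|r\|^2,\tag{8}$$
*with $C$ independent of $R$. The certificate has degree at most $4m$.*

*Proof.* Apply (7) and Lemma 3.4 at scale $R$ to the entries of $x+\Delta\nabla V$, whose image under $\Psi$ is $x-\Delta r$. See the Appendix. ∎

**Lemma 3.6.** *We have*
$$\|W\|^2\le_{\rm sos}C\big(\|r\|^2+\|\Delta\|^2\big),\qquad \|\Delta\|^2\le_{\rm sos}C\big(\|r\|^2+\|\Delta\|^4\big).\tag{9}$$

*Proof.* To first order, $\Delta$ creates a term of degree $2m-3$ in $r$, which $\nabla W$ cannot cancel. See the Appendix. ∎

**Theorem 3.7.** *For every $U\in\mathcal E(d,m,B)$ and every covariance $\Sigma$ with $\|\Sigma\|\le B$,*
$$\|S-\Sigma\|^2+\|V-U\|^2\le_{\rm sos}C\,\mathbb D(S,V).$$

*Proof.* Multiply (8) by $\|\Delta\|^2$, which is allowed because $4m+2\le2m^2$. By (R2),
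$$\|\Delta\|^4\le_{\rm sos}CR^{-2}\|\Delta\|^2+CR^{2\ell}\|r\|^2.$$
Substituting into the second inequality of (9) gives
$$\|\Delta\|^2\le_{\rm sos}C_1R^{-2}\|\Delta\|^2+CR^{2\ell}\|r\|^2,$$
with $C_1\le C$ independent of $R$. Take $R^2=\max(R_0^2,2C_1)$. Then $R^{2\ell}\le C$, so $\|\Delta\|^2\le_{\rm sos}C\|r\|^2$. The first inequality of (9) and Proposition 3.2 finish the proof. ∎

In particular, the moments of $X$ up to order $m(m-1)$ determine $U$ and $\Sigma$ in every dimension.

## 4. Parameter Estimation Based on DSD

The estimator relaxes the minimization of the empirical DSD to a semidefinite program.

> **Algorithm 1: Deconvolution based on DSD**
>
> *Input:* $m$, $B$, a tolerance $\delta$, and estimates $\hat\mu_\alpha$ of $\mathbb EX^\alpha$ for $|\alpha|\le m(m-1)$.
>
> 1. Form $\hat\psi_\theta$ and $\hat{\mathbb D}(\theta)$ by using $\hat\mu_\alpha$ in (4).
> 2. Find a pseudo-expectation that minimizes $\tilde{\mathbb E}\hat{\mathbb D}$ to within $\delta^2$.
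> 3. Return $\hat\Sigma=\tilde{\mathbb E}S$ and $\hat U=\tilde{\mathbb E}V$.

**Theorem 4.1.** *Under the conditions of Theorem 3.7, suppose that $|\hat\mu_\alpha-\mathbb EX^\alpha|\le\delta<1/2$ for all $|\alpha|\le D$. Then Algorithm 1 runs in time $C\operatorname{polylog}(1/\delta)$, and*
$$\|\hat\Sigma-\Sigma\|+\|\hat U-U\|\le C\delta.$$

*Proof.* The polynomials $\hat\psi_\theta(x^\alpha)-\psi_\theta(x^\alpha)$ have coefficients of size at most $C\delta$. By (R1) and (R2),
$$\mathbb D\le_{\rm sos}2\hat{\mathbb D}+C\delta^2.$$
Since $\psi_{\theta^*}=0$, we also have $\hat{\mathbb D}(\theta^*)\le C\delta^2$. Evaluation at $\theta^*$ is a pseudo-expectation, so the one found in Step 2 satisfies $\tilde{\mathbb E}\hat{\mathbb D}\le C\delta^2$. Theorem 3.7 now gives $\tilde{\mathbb E}(\|\Delta\|^2+\|W\|^2)\le C\delta^2$. Finally, $(\tilde{\mathbb E}h)^2\le\tilde{\mathbb E}h^2$ for each coordinate $h$ of $(\Delta,W)$. The running time follows from Lemma 2.3. ∎

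**Corollary 4.2.** *Let $\varepsilon,\eta\in(0,1/2)$. From $n=C\varepsilon^{-2}\log(1/\eta)$ samples, in time $Cn$, one can compute $\hat U$ and $\hat\Sigma$ such that, with probability at least $1-\eta$,*
$$\|\hat\Sigma-\Sigma\|+\|\hat U-U\|+d_{\rm TV}(p_{\hat U},p_U)\le\varepsilon.$$

*Proof.* There are at most $C$ monomials to estimate, each with variance at most $C$ by Lemma 2.5. Median-of-means estimates all their means to accuracy $\delta=\varepsilon/C$, and Theorem 4.1 applies.

For total variation, let $h=\hat U-U$ and $q_s=p_{U+sh}$ for $s\in[0,1]$. Once $\|h\|\le1/(2B)$, all these energies lie in $\mathcal E(d,m,2B)$. Since $\partial_sq_s=-(h-\mathbb E_{q_s}h)q_s$, the distance is at most $\max_s\mathbb E_{q_s}|h|\le C\|h\|$. ∎

We next allow the signal to have lower dimension than the data:
$$X=b+QZ+G,\qquad Z\sim p_U,\quad U\in\mathcal E(k,m,B).\tag{10}$$
Here $Q\in\mathbb R^{d\times k}$ has orthonormal columns, $Q^\top b=0$, and $|b|,\|\Sigma\|\le B$. All of $k,b,Q,U,\Sigma$ are unknown. A general offset of norm at most $B$ and a loading matrix with singular values in $[1/B,B]$ reduce to (10) by an affine change of $Z$, which replaces $B$ by $C$.

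Higher-order moments are a standard way to find a non-Gaussian subspace (Vempala & Xiao, 2011). Order $m$ always suffices for our class. Let $K_Z$ be the matrix obtained by flattening the cumulant tensors of $Z$ of orders $3,\dots,m$ along their first index and placing them side by side.

**Lemma 4.3.** *For every unit vector $a\in\mathbb R^k$, we have $|K_Z^\top a|\ge1/C$.*

**Theorem 4.4.** *In model (10), there is an algorithm with the sample size and running time of Corollary 4.2 that, with probability at least $1-\eta$, returns $k$ and estimates satisfying*
$$\|\hat\Sigma-\Sigma\|+|\hat b-b|+\|\hat Q-QO\|+\|\hat U-U\circ O\|\le\varepsilon$$
*for some orthogonal $k\times k$ matrix $O$.*

Both proofs are in the Appendix. The matrix $O$ is unavoidable, because $(Q,U)$ and $(QO,U\circ O)$ define the same model. The next result shows the role of the other features of our guarantee.

**Proposition 4.5.** *Consider estimating $\Sigma$ in (1) with success probability $2/3$.*

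1. *If the leading form is only positive semidefinite, $\Sigma$ need not be identifiable.*
2. *For fixed $m$, accuracy $\varepsilon\le1/3$ requires $\Omega(B+\varepsilon^{-2})$ samples, already when $d=1$.*

*Proof.* For the first claim, take $U=z_1^m+(z_2-z_1^2)^2/(2s)$. Then $Z_2=Z_1^2+\mathcal N(0,s)$, and the law of $X$ depends on $s$ and $\Sigma_{22}$ only through their sum.

For the second, compare $(U,\Sigma)=(z^2/2+z^m/B,\,1)$ with $(z^2/4+z^m/B,\,0)$. Each signal is a Gaussian conditioned on an event of probability $1-O(1/B)$. Both laws of $X$ are thus within $O(1/B)$ of $\mathcal N(0,2)$ in total variation, and distinguishing them takes $\Omega(B)$ samples. Next, fix $U$ and compare $\Sigma=1$ with $\Sigma=1+3\varepsilon$. By data processing, the KL divergence is $O(\varepsilon^2)$ per sample, which gives $\Omega(\varepsilon^{-2})$. ∎

## 5. Related Methods

### 5.1. Connection with Tweedie's Formula

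Suppose that $\Delta\succ0$ and that $Z$ could be written as $Z'+\mathcal N(0,\Delta)$. Completing the square shows that $\kappa_x$ would be the cumulant generating function of $Z'$ given $Z=x$. Thus $\Psi$ is a formal posterior expectation, and $\Psi x=x-\Delta\nabla U$ is Tweedie's formula (Efron, 2011).

Marcinkiewicz's theorem says that a polynomial cumulant generating function has degree at most two, so it excludes this decomposition. For indefinite $\Delta$ there is no posterior, and the algebra is less rigid. Over the complex numbers, for instance, exponentials of polynomials can remain so under the heat flow, a phenomenon that Zhao (2007) connects to the Jacobian conjecture. Lemma 3.4 replaces the missing positivity by convexity of $U_m$ near a single point.

### 5.2. Errors-in-variables Regression

Polynomial regression with noisy covariates can be solved by corrected least squares when the noise is known (Cheng & Schneeweiss, 1998). Schennach & Hu (2013) established identification without side information for a scalar covariate. Our result gives a polynomial-time estimator in high dimension.

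**Corollary 5.1.** *In the setting of Corollary 4.2, suppose that we also observe $Y=g(Z)+\xi$. Assume that $\deg g\le m$, $\|g\|\le B$, $\mathbb E[\xi\mid Z,G]=0$ and $\mathbb E\xi^2\le B$. Then $g$ can be estimated to accuracy $\varepsilon$ within the same sample and time bounds.*

*Proof.* The coefficients of $g$ solve the linear system
$$\sum_{|\beta|\le m}\mathbb E[(T_{-\Sigma}x^{\alpha+\beta})(X)]\,g_\beta=\mathbb E[Y\,(T_{-\Sigma}x^\alpha)(X)],\qquad|\alpha|\le m.$$
Its matrix is $(\mathbb EZ^{\alpha+\beta})$, whose inverse has norm at most $C$ by Lemma 2.5. Replacing $\Sigma$ and the moments by $\delta$-accurate estimates perturbs the system by at most $C\delta$. For $\delta\le1/C$, the solution therefore moves by at most $C\delta$. ∎

## 6. Conclusion and Future Directions

Gaussian noise of unknown covariance adds only a polynomial cost to learning a polynomial energy-based model with a definite leading form. This holds even when sampling from the model is NP-hard, and when the signal occupies an unknown subspace. We have not optimized the exponent or the degree of the relaxation. Open directions include energies on the boundary of the parameter space, models with more latent than observed coordinates, and unknown non-Gaussian noise.

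## Appendix A. Proofs

**Proof of Lemma 2.5.** 1) Cauchy–Schwarz gives $|U_j(x)|\le B|x|^j$, so
$$x\cdot\nabla U(x)=\sum_jjU_j(x)\ge|x|^m/B-C.$$
For even $s$, apply (3) to the entries of $x|x|^s$ and take the trace. This gives $\mathbb E[|Z|^s\,Z\cdot\nabla U(Z)]=(d+s)\mathbb E|Z|^s$, and hence
$$\mathbb E|Z|^{s+m}\le B(d+s+C)\,\mathbb E|Z|^s.$$
Iterate over $s=0,m,2m,\dots$ until the exponent reaches $2m^3$. Jensen's inequality covers the intermediate exponents.

2) By Taylor's formula, for every $z$,
$$\partial^\beta g(0)=\sum_{|\alpha|\le\ell-|\beta|}\frac{(-z)^\alpha}{\alpha!}\,\partial^{\alpha+\beta}g(z).$$
Take expectations at $z=Z$, and move the derivatives off $g$ using $\mathbb E[h\,\partial_jg]=\mathbb E[g\,(h\,\partial_jU-\partial_jh)]$. We obtain $\partial^\beta g(0)=\mathbb E[g\,h_\beta]$, where $h_\beta$ has degree at most $m\ell\le m^3$ and norm at most $C$. By part 1 and Cauchy–Schwarz, $|\partial^\beta g(0)|^2\le C\,\mathbb Eg^2$. Sum over $\beta$.

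3) Let $u$ minimize $U_m$ on the unit sphere, with value $c\ge1/B$. The polynomial $U_m(x)-c|x|^m$ is nonnegative and vanishes at $u$. Its Hessian at $u$ is therefore positive semidefinite, so $\nabla^2U_m(u)\succeq mcI$. The third derivatives of $U_m$ are bounded by $C$ on $\{|x|\le2\}$, which gives the cube. ∎

**Proof of Lemma 3.5.** Throughout, $C$ is independent of $R\ge1$. Let $f$ be a polynomial of degree at most $m-1$ in $x$ and at most $2$ in $\theta$. We first show that, for $R\ge R_0$,
$$\big|\Delta(\nabla\Psi f)(0)\big|^2\le_{\rm sos}CR^{4-2m}\,\big\|(\nabla\Psi f)(R\,\cdot)\big\|^2.\tag{A.1}$$

*Step 1: rescaling.* For $|\beta|\le m-2$, define
$$v_\beta(x)=(\Psi\nabla\partial^\beta f)(Rx),\qquad w_\beta=R^{m-2}\Delta v_\beta .$$
The same expressions vanish for $|\beta|>m-2$. Each $v_\beta$ has degree at most $\ell$ in $x$ and at most $m$ in $\theta$. Let $\mathbf v$ and $\mathbf w$ collect the $x$-coefficients of all the $v_\beta$ and all the $w_\beta$, respectively.

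Apply (7) to $\partial^\beta f$ at the point $Rx$. Rearranging gives
$$v_\beta-\nabla^2U_m\,w_\beta=(\nabla\Psi\partial^\beta f)(Rx)+\sum_{j<m}R^{j-m}\nabla^2U_j(x)\,w_\beta+H_\beta,\tag{A.2}$$
where, with $e_l$ denoting the standard basis vectors,
$$H_\beta=\sum_{b=2}^{m-1}\frac{R^{2-m}}{b!}\sum_{\substack{j_1,\dots,j_b\\ l_2,\dots,l_b}}(\nabla\partial_{j_1}\cdots\partial_{j_b}U)(Rx)\;\Delta_{j_2l_2}\cdots\Delta_{j_bl_b}\,\big(w_{\beta+e_{l_2}+\dots+e_{l_b}}\big)_{j_1}.$$
We examine the three terms on the right of (A.2).

* If $\beta\ne0$, then $(\Psi\partial^\beta f)(Rx)$ is an entry of some $v_{\beta'}$. The first term is $R^{-1}$ times the gradient of that entry.
* In the second term, each factor $R^{j-m}$ is at most $R^{-1}$.
* In $H_\beta$, the derivatives of $U$ have degree at most $m-3$. After substituting $Rx$ and multiplying by $R^{2-m}$, their coefficients are at most $C/R$.

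Thus, apart from the term $(\nabla\Psi f)(Rx)$ at $\beta=0$, the coefficients of the right sides of (A.2) have the form $R^{-1}M(\theta)(\mathbf v,\mathbf w)$. Here $M$ is tame uniformly in $R$ and has degree at most $m-2$.

*Step 2: absorption.* Let $N=|\mathbf v|^2+|\mathbf w|^2$. Apply Lemma 3.4 with $\lambda=R^{m-2}$ to each $v_\beta$, sum over $\beta$, and use (R1) and (R2):
$$N\le_{\rm sos}C_2\big\|(\nabla\Psi f)(R\,\cdot)\big\|^2+C_2R^{-2}N,\qquad 1\le C_2\le C.$$
Set $R_0^2=2C_2$. Since $N$ is a sum of squares, for $R\ge R_0$ we get
$$|\mathbf w|^2\le_{\rm sos}N\le_{\rm sos}2C_2\big\|(\nabla\Psi f)(R\,\cdot)\big\|^2.\tag{A.3}$$

*Step 3: evaluation at zero.* Evaluate (7) at $x=0$ and multiply on the left by $\Delta$. The term $\Delta\Psi\nabla f(0)$ equals $R^{2-m}w_0(0)$. Every other term also contains an entry of some $R^{2-m}w_\beta(0)$. Hence
$$\Delta(\nabla\Psi f)(0)=R^{2-m}M'(\theta)\mathbf w,$$
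with $M'$ tame, independent of $R$, and of degree at most $m-1$. Now (R2) and (A.3) give (A.1).

*Step 4: choice of $f$.* Take $f_j=x_j+(\Delta\nabla V)_j$. Since $\Psi x=x-\Delta\nabla U$, definition (5) gives
$$\Psi f_j=x_j-(\Delta r)_j,\qquad \nabla\Psi f_j=e_j-\nabla(\Delta r)_j.$$
By (R1) and (R2),
$$\big\|(\nabla\Psi f_j)(R\,\cdot)\big\|^2\le_{\rm sos}2+CR^{2\ell}\|r\|^2,\qquad |\Delta e_j|^2\le_{\rm sos}2\big|\Delta(\nabla\Psi f_j)(0)\big|^2+C\|r\|^2.$$
Combine these with (A.1) and sum over $j$. As $R^{4-2m}\le R^{-2}$, this proves (8).

The vector $\mathbf w$ has degree at most $m+1$ in $\theta$, and all tame multipliers have degree at most $m-1$. The certificate therefore has degree at most $4m$. ∎

**Proof of Lemma 3.6.** Write $O(\Delta^s)$ for a polynomial in $x$ whose coefficient vector is a tame matrix times the vector of entries of $\Delta^{\otimes s}$. By (R2), its squared norm is $\le_{\rm sos}C\|\Delta\|^{2s}$. Expanding (6) in powers of $\Delta$ gives
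$$\Psi\partial_jV=\partial_jV+\tfrac12\operatorname{tr}(\Delta\nabla^2\partial_jV)-(\nabla^2V\,\Delta\nabla U)_j+O(\Delta^2).\tag{A.4}$$
In particular, $r=-\nabla W+O(\Delta)$. Since $W(0)=0$, we have $\|W\|\le\|\nabla W\|$, and the first inequality of (9) follows.

Because $2m-3>m-1$, (A.4) shows that the homogeneous part of $r$ of degree $2m-3$ is
$$P_\Delta+\nabla^2W_m\,\Delta\nabla U_m+O(\Delta^2),\qquad\text{where }P_\Delta=\nabla^2U_m\,\Delta\nabla U_m.$$
It follows that
$$\|P_\Delta\|^2\le_{\rm sos}C\big(\|r\|^2+\|W\|^2\|\Delta\|^2+\|\Delta\|^4\big)\le_{\rm sos}C\big(\|r\|^2+\|\Delta\|^4\big).$$
The last step uses the first inequality of (9), multiplied by $\|\Delta\|^2$, and then (R2). These certificates have degree at most $2m+2$.

By (R1), it remains to prove that $\|\Delta\|\le C\|P_\Delta\|$ for every real symmetric matrix $\Delta$. Given a unit vector $\xi$, let $x$ minimize $U_m(x)-\xi\cdot x$. Then $\nabla U_m(x)=\xi$. By Euler's identity,
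$$m|x|^m/B\le mU_m(x)=\xi\cdot x\le|x|,$$
so $|x|\le B$. Euler's identity also gives $x\cdot P_\Delta(x)=(m-1)\,\xi^\top\Delta\xi$. Hence $|\xi^\top\Delta\xi|\le C\|P_\Delta\|$ for every unit $\xi$, which proves the claim. ∎

**Proof of Lemma 4.3.** Let $\kappa_j$ be the $j$-th cumulant tensor of $Z$, and put $c=\operatorname{Cov}(Z)a$. The moment generating function $\phi$ of $Z$ satisfies $\nabla\phi=\phi\nabla\log\phi$. Applying $g(\nabla)$ at zero, for a polynomial $g$ of degree at most $m-1$, gives
$$\mathbb E\big[a\cdot(Z-\mathbb EZ)\,g(Z)\big]-\mathbb E[c\cdot\nabla g(Z)]=\sum_{j=2}^{m-1}\frac1{j!}\big\langle\kappa_{j+1}[a,\cdot],\,\mathbb E\nabla^jg(Z)\big\rangle.$$
By (3), the left side equals $\mathbb E[gh]$, where
$$h(z)=a\cdot(z-\mathbb EZ)-c\cdot\nabla U(z).$$
Take $g=h$. Lemma 2.5 gives $\|h\|^2\le C\,\mathbb Eh^2\le C|K_Z^\top a|\,\|h\|$. It therefore suffices to show that $\|h\|\ge1/C$.

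The part of $h$ of degree $m-1$ is $-c\cdot\nabla U_m$. Differentiating it in the direction $c$ at the point $u$ of Lemma 2.5 gives
$$|c|^2/B\le c^\top\nabla^2U_m(u)\,c\le C|c|\,\|h\|.$$
Finally, $|c|\ge\operatorname{Var}(a\cdot Z)\ge1/C$, by part 2 of the same lemma. ∎

**Proof of Theorem 4.4.** Estimate the moments of $X$ up to order $D$ to accuracy $\delta=\varepsilon/C$, as in Corollary 4.2. The rest of the argument is deterministic.

*The subspace.* Define $K_X$ in the same way as $K_Z$. For $j\ge3$, the cumulants satisfy $\kappa_j(X)=Q^{\otimes j}\kappa_j(Z)$. By Lemma 4.3, $K_X$ has the same column space as $Q$, and its $k$ nonzero singular values are at least $1/C$.

Cumulants are polynomials in moments, so the plug-in estimate satisfies $\|\hat K-K_X\|\le C\delta$. For $\delta\le1/C$, exactly $k$ singular values of $\hat K$ exceed $\sqrt\delta$, and these are at least $1/C$. This identifies $k$.

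Let $\hat Q$ contain the corresponding left singular vectors. Since $(I-QQ^\top)K_X=0$, we have $\|(I-QQ^\top)\hat Q\|\le C\delta$. The singular values of $Q^\top\hat Q$ thus lie in $[1-C\delta,1]$, and its orthogonal polar factor $O$ satisfies
$$\|\hat Q-QO\|\le C\delta.$$

*The energy.* Put $J=\hat Q^\top Q$ and $b'=\hat Q^\top b$. Then $\|J-O^\top\|+|b'|\le C\delta$, and
$$\hat Q^\top X=(b'+JZ)+\hat Q^\top G.$$
For this fixed $\hat Q$, the law of $\hat Q^\top X$ is exactly of the form (1). Its energy is
$$U'(z)=U\big(J^{-1}(z-b')\big)-U(-J^{-1}b'),$$
which belongs to $\mathcal E(k,m,C)$ and satisfies $\|U'-U\circ O\|\le C\delta$.

The moments of $\hat Q^\top X$ are linear in those of $X$, so we know them to accuracy $C\delta$. Theorem 4.1, with $B$ replaced by $C$, yields $\hat U$ and $\hat S$ with
$$\|\hat U-U'\|+\|\hat S-\hat Q^\top\Sigma\hat Q\|\le C\delta.$$

*The noise and the offset.* Let $\hat\mu$ and $\hat\Gamma$ be the estimated mean and covariance of $X$. Return
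$$\hat b=(I-\hat Q\hat Q^\top)\hat\mu,\qquad \hat\Sigma=\hat\Gamma-\hat Q\big(\hat Q^\top\hat\Gamma\hat Q-\hat S\big)\hat Q^\top.$$
The matrix in parentheses is within $C\delta$ of $J\operatorname{Cov}(Z)J^\top$, and $\|\hat QJ-Q\|\le C\delta$. Since
$$b=(I-QQ^\top)\mathbb EX,\qquad\Sigma=\operatorname{Cov}(X)-Q\operatorname{Cov}(Z)Q^\top,$$
both estimates have error at most $C\delta$. ∎
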